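# Survivable Network Design Has No Smaller Formulation Than the Flow Formulation

Claude

*Autonomous unpublished manuscript*

This paper considers the design of an undirected multicommodity network with a single facility type, in which all traffic must remain routable after the failure of any one edge. With $n$ nodes and $m$ edges, the flow formulation keeps one copy of the flow for each fault and has $O(nm^2)$ inequalities, variable bounds included. We prove that this size is optimal in the worst case among linear formulations that describe the feasible capacity vectors exactly and have no integer variables other than the capacities. The lower bound is unconditional and allows arbitrary continuous auxiliary variables. It is tight up to a constant factor whenever $m\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$. On complete graphs with suitable demands, any valid linear system that implies just the five-partition metric inequalities already needs $\Omega(n^5)$ inequalities. For a fixed number $r$ of simultaneous edge failures, the worst-case size at the same densities is $\Theta(nm^{r+1})$.

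*Subject classifications:* multicommodity flow; network design; survivability; integer programming; extended formulations; metric inequalities.

## 1. Introduction and Problem Formulation

In the survivable network design problem (SNDP) with global rerouting, we are given an undirected graph $G=(V,E)$ with $n$ nodes and $m$ edges, and a demand $d_{vw}\ge0$ for each pair of nodes. An integer number $x_e$ of unit facilities is installed on each edge. After any fault, the surviving capacity must carry all demands simultaneously, and flows may be split and rerouted freely. We take a *fault* to be a set $\Phi$ of at most $r$ edges, where $r$ is fixed. The problem studied by Agarwal (2013) is the case $r=1$.

Group the demands by source into $n-1$ commodities, and let $\delta_v^\kappa$ be the net demand of commodity $\kappa$ at node $v$. The flow formulation minimizes the installation cost subject to the following constraints for every fault $\Phi$:

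$$
\begin{aligned}
\sum_{w:\,vw\in E\setminus\Phi}\big(f^{\kappa,\Phi}_{wv}-f^{\kappa,\Phi}_{vw}\big)&=\delta^\kappa_v &&\forall v,\ \forall\kappa,\\
\sum_\kappa\big(f^{\kappa,\Phi}_{vw}+f^{\kappa,\Phi}_{wv}\big)&\le x_e&&\forall e=vw\in E\setminus\Phi,\\
f\ge0,\quad x&\ge0\text{ and integer.}
\end{aligned}\tag{SNDP-F}
$$

Its size is a serious obstacle. Agarwal (2013) counts 435,200 flow variables for 35 nodes and 80 edges. He works instead with the capacity variables alone, generating metric and partition inequalities from exponentially large families. One may hope for a third option: a compact model in which different faults share auxiliary variables. After all, the networks left by two single-edge faults differ in only two edges. We show that in the worst case no such sharing saves more than a constant factor.

Let $X(G,d)$ be the set of feasible integer capacity vectors. A *formulation* is a finite system of linear equations and inequalities in $x$ and continuous variables $y$ such that

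$$X(G,d)=\{x\in\mathbb Z^E:\ (x,y)\text{ satisfies the system for some }y\}.$$

Its *size* is its number of inequalities, including variable bounds. Equations are free. The coefficients are arbitrary reals and may depend on $G$ and $d$ in any way. SNDP-F has size $O(nm^{r+1})$.

**Theorem 1.** *Fix $r\ge1$ and $0<\varepsilon<1$. For all sufficiently large $n$ and all $m$ with $n^{1+\varepsilon}\le m\le\binom n2$, there is a simple graph with $n$ nodes and $m$ edges, with integer demands bounded by a polynomial in $n$, for which every formulation has size $\Omega(nm^{r+1})$. The implied constant depends only on $r$ and $\varepsilon$.*

The theorem makes no assumption about the strength of the linear relaxation. It covers every extended formulation of the relaxation of SNDP-F, every strengthening of it by valid cuts, and weaker models as well.

Agarwal (2013) derives inequalities by shrinking the graph to three or four nodes, and proposes five-partitions as the next step. Our second result shows that, in terms of formulation size, this step can cost as much as the whole problem. Partition metric inequalities are defined in §3.

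**Theorem 2.** *Fix $r\ge1$. For all sufficiently large $n$, there are polynomially bounded integer demands $d$ on the complete graph $K_n$ with the following property. Every linear system whose projection onto $x$ contains $X(K_n,d)$ and satisfies all $(2r+3)$-partition metric inequalities has size $\Omega(n^{2r+3})$. In particular, for single-edge faults, the five-partition metric inequalities require size $\Omega(n^5)$.*

We review earlier work in §2. In §3 we reduce the question to covering a matrix by rectangles. Section 4 proves a key theorem, which turns a fault-free structure called a core into a survivable network and multiplies its lower bound by the number of faults of a certain type. Two cores are then constructed: a simple one in §5 for Theorem 2, and a sparse one in §6 for Theorem 1. Section 7 concludes.

## 2. Literature Review

Polyhedral work on capacitated survivable networks has concentrated on valid inequalities; see Dahl and Stoer (1998), Bienstock and Muratore (2000), Atamtürk and Rajan (2008), and Agarwal (2013). The replication of flows over faults is usually handled by decomposition. Donkiewicz (2026), for example, chooses adaptively which fault subproblems to solve. We know of no earlier lower bound showing that the replication is necessary.

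The link between formulation size and rectangle covers is due to Yannakakis (1991). Fiorini et al. (2015) used it to obtain exponential bounds for integer hulls. Those bounds do not apply to models that keep their integrality constraints. For such models, Kaibel and Weltge (2015) bound the number of inequalities when there are no auxiliary variables, and Cevallos et al. (2018) bound the number of integer variables.

Our question calls for the exact exponent of a polynomial bound. Kwan et al. (2022) construct low-dimensional polytopes whose extension complexity is nearly their number of vertices. A recent preprint (arXiv:2612.14834) proves a near-cubic bound for the spanning tree polytope. Neither treats failure scenarios.

Several ideas in the proofs come from elsewhere. Building a hard matrix from a small function and index gadgets is the lifting method; see Chan et al. (2016) and Göös et al. (2016). Lemma 6 is a statement of this kind. Its proof uses the sunflower argument of Erdős and Rado (1960), and sunflowers were applied to lifting by Lovett et al. (2022).

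Cyclic graphs with $2\ell+1$ layers were used by Lincoln et al. (2018) for conditional running-time bounds at the densities $m=\Theta(n^{1+1/\ell})$. Our sparse core adapts this layout. To reach the intermediate densities, it uses pairwise touching runs of layers, in the spirit of the brambles of Seymour and Thomas (1993). The passage from a multigraph to a simple graph in §4.3 is the routing argument in Theorem 1 of Agarwal (2013).

## 3. The Projection Polyhedron and Its Slack Matrix

Throughout, a metric may assign distance zero to distinct nodes. The theorem of Iri (1971) and Onaga and Kakusho (1971) states that capacities $x\ge0$ on a multigraph can carry the demands $d$ if and only if $\sum_e\mu_ex_e\ge\sum_{vw}\mu_{vw}d_{vw}$ for every metric $\mu$ on its nodes. Hence $x\ge0$ survives all faults if and only if

$$\sum_{e\in E\setminus\Phi}\mu_ex_e\ \ge\ \sum_{vw}\mu_{vw}d_{vw}\qquad\text{for all faults }\Phi\text{ and metrics }\mu.\tag{1}$$

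We call (1) a *$p$-partition metric inequality* if $\mu$ vanishes within each part of some partition of $V$ into at most $p$ parts. These are the metric inequalities of the multigraphs obtained by shrinking the parts.

A formulation need not imply (1) at fractional points, but it must come close.

**Lemma 1.** *Suppose $X(G,d)\neq\emptyset$. The projection of any formulation onto $x$ satisfies each inequality (1) up to an additive error of $m\max_e\mu_e$.*

**Proof.** The projection $Q$ is a polyhedron containing $X(G,d)$. The latter set is closed under adding unit vectors, so every unit vector is a recession direction of $Q$. For $x\in Q$ it follows that $\lceil x\rceil\in Q$, and hence $\lceil x\rceil\in X(G,d)$. Apply (1) to $\lceil x\rceil$. □

Choose finitely many inequalities (1) as *rows*, and finitely many survivable, possibly fractional, capacity vectors as *columns*. Let $M$ be the matrix of slacks, with largest entry $M_{\max}$. Let $\eta\ge1$ bound the error in Lemma 1 for all rows. A *rectangle* is the product of a set of rows and a set of columns.

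**Lemma 2.** *Multiply the demands and the columns by $\Lambda>\eta(\tau+1)^2(M_{\max}+1)$. Suppose that the projection of a system of size $\tau$ contains the scaled columns and satisfies the scaled rows up to the error $\eta$. Then the entries of $M$ that are at least 1 can be covered by $\tau+1$ rectangles containing no zero entry.*

**Proof.** Relax each scaled row by $\eta$, so that the slack matrix becomes $S=\Lambda M+\eta$. Its entries are at most $\hat S=\Lambda(M_{\max}+1)$. By Farkas' lemma, the slack of each relaxed row is a nonnegative combination of the constant 1 and the $\tau$ slacks of the system. Evaluating at one lift of each column gives $S=\sum_{i=0}^{\tau}a_ib_i^{\mathsf T}$ with nonnegative vectors $a_i,b_i$.

Discard zero terms and rescale so that $\max a_i=\max b_i\le\hat S^{1/2}$. Put $\zeta=\Lambda/((\tau+1)\hat S^{1/2})$ and take the rectangles $\{a_i\ge\zeta\}\times\{b_i\ge\zeta\}$. At an entry with $M\ge1$, some term is at least $\Lambda/(\tau+1)$. Both of its factors are then at least $\zeta$, so the entry is covered. On each rectangle $S\ge\zeta^2>\eta$, and so $M>0$ there. □

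## 4. The Core Subproblem and a Key Theorem

We work with linear forms in the distances of a metric. Write $[vw]$ for the form $\mu\mapsto\mu_{vw}$, and

$$\langle v\,w\,v'\rangle=[vw]+[wv']-[vv']$$

for the *detour* through $w$. A form is *valid* if it is nonnegative on all metrics, as every detour is. We write $Y_e$ for the coefficient of the pair $e$ in a form $Y$, and $\|Y\|=\sum_e|Y_e|$. The following identities are verified by expansion:

$$2[v\alpha]-2[w\beta]=\langle v\,\alpha\,w\rangle-\langle v\,\beta\,w\rangle+\langle\alpha\,v\,\beta\rangle-\langle\alpha\,w\,\beta\rangle,\tag{2}$$

$$\langle v\,w\,\alpha\rangle-2[v\beta]=\langle\alpha\,w\,\beta\rangle-\langle\alpha\,v\,\beta\rangle-\langle v\,\beta\,w\rangle.\tag{3}$$

A *core* with parameters $k,\ell,\lambda_0$ consists of the following data.

- A node set $N$. It contains two *poles* $\alpha,\beta$, a node $\omega_0$, and, apart from these, disjoint sets $A_1,\dots,A_k$. The members of $A=\bigcup_jA_j$ are called *readers*.
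- A nonempty set $\mathcal C\subseteq A_1\times\dots\times A_k$.
- Valid integer forms $\Theta$ and $Z_C$ ($C\in\mathcal C$), with $\|\Theta\|\le12|N|$ and $\|Z_C\|\le k$.
- A metric $\mu_\varphi$ on $N$ for each labeling $\varphi:A\to\{0,\dots,\ell\}$.
- A set $\mathcal Z$ of nonzero vectors in $\{0,\dots,\ell\}^k$, and a number $0<\pi\le1$.

For $C=(a_1,\dots,a_k)$, put $\varphi(C)=(\varphi(a_1),\dots,\varphi(a_k))$ and

$$R_C=2\sum_{j=1}^k(-1)^j[a_j\beta].$$

The data must satisfy four conditions.

**(C1)** Each form $Z_C+\Theta-R_C$ is valid.

**(C2)** In every $\mu_\varphi$ we have $\Theta=0$, $[\alpha\beta]=\lambda_0$ and $[\alpha\omega_0]=\lambda_0/2$. Moreover, $\langle\alpha\,w\,\beta\rangle=0$ for all $w\in N$, and $[a\beta]\le\lambda_0/2$ for all $a\in A$.

**(C3)** If $\varphi(C)=0$, then $Z_C(\mu_\varphi)=R_C(\mu_\varphi)=2$. If $\varphi(C)\in\mathcal Z$, then $Z_C(\mu_\varphi)=0$.

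**(C4)** Suppose $I\subseteq\{1,\dots,k\}$ meets the support of every vector in $\mathcal Z$. Then at most a fraction $\pi$ of the tuples in $\mathcal C$ take any prescribed values on $I$.

Let $m_0$ be the number of node pairs that occur in $\Theta$ or in some $Z_C$. In this section, constants depend only on $r,k,\ell,\lambda_0$.

**Theorem 3.** *There is a constant $c>0$ such that, for every core and every integer $s\ge1$, some simple graph $G^*$ with $O(|N|+s)$ nodes and $O(|N|+m_0+s|A|+s^2)$ edges has the following property. Every simple graph $G\supseteq G^*$ admits integer demands $d$, polynomially bounded in $|V(G)|$ and $1/\pi$, such that:*

*(a) Every formulation has size at least $cs^{2r}/\pi-1$.*

*(b) Suppose each $\mu_\varphi$ has at most $p$ points once nodes at distance zero are identified. Then the same bound holds for every system whose projection contains $X(G,d)$ and satisfies all $(p+2r)$-partition metric inequalities.*

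The proof occupies the rest of this section. The network will have $s^{2r}$ critical faults, and each must be tight for its own family of metrics. Cuts are too coarse for this purpose, because a cut containing one edge of a cycle contains a second. We use instead the metric of $K_{2,2r+1}$.

### 4.1. How a Fault Selects a Metric

Extend $N$ to a node set $V_0$ by adding nodes $\omega_1,\dots,\omega_{2r}$, disjoint sets $U_1,\dots,U_{2r}$ of $s$ *selectors* each, and a *twin* $\bar u$ for each selector $u$. Let $U$ be the set of selectors and $\bar U$ the set of twins. Write $\lambda=[\alpha\beta]$, and let $B$ be the sum of all the detours in Table 1.

**Table 1.** The terms of $B$.

| Detours | Range |
|---|---|
| $\langle\alpha\,w\,\beta\rangle$ | $w\in V_0$ |
| $\langle\omega_i\,\alpha\,\omega_j\rangle,\ \langle\omega_i\,\beta\,\omega_j\rangle$ | $0\le i<j\le2r$ |
| $\langle\alpha\,u\,\omega_i\rangle$ | $u\in U_i$ |
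| $\langle u\,\alpha\,u'\rangle$ | pairs of distinct $u,u'$ in the same $U_i$ |
| $\langle u\,\alpha\,\bar u\rangle,\ \langle u\,\beta\,\bar u\rangle$ | $u\in U$ |

Each term lies between 0 and $B$. For every metric on $V_0$, all nodes $v,w$, and all distinct $u,u'\in U_i$, we therefore have

$$[vw]\le\lambda+B,\tag{4}$$

$$[u\alpha]+[u\omega_i]=\lambda/2+O(B),\tag{5}$$

$$[u\alpha]+[u'\alpha]\le\lambda/2+O(B),\tag{6}$$

$$[\bar u\beta]=[u\alpha]+O(B).\tag{7}$$

For (4), average the routes from $v$ to $w$ through the two poles. Equation (7) follows from (2).

Identity (2) also gives $[\omega_i\alpha]=[\omega_j\beta]+O(B)$ for $i\ne j$. There are at least three indices, so $[\omega_i\alpha]=[\omega_i\beta]+O(B)$, and both distances equal $\lambda/2+O(B)$. The third line of the table now yields (5).

Finally, the fourth line gives

$$[u\alpha]+[u'\alpha]\le[uu']+B\le[u\omega_i]+[u'\omega_i]+B,$$

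and substituting (5) yields (6).

For $g=1,\dots,r$, let $T_g$ be the set of pairs with one end in $U_{2g-1}$ and the other in $U_{2g}$. Put $T=\bigcup_gT_g$. Consider any multigraph on $V_0$ in which each pair of $T$ is joined by exactly one edge. A fault is a *transversal* if it consists of one edge from each $T_g$. We identify a transversal with its tuple of ends $t=(u_1,\dots,u_{2r})\in U_1\times\dots\times U_{2r}$, and call these selectors *selected*. For any fault $\Phi$, put

$$W_\Phi=\sum_{e\in\Phi\cap T}[e]+\frac12\sum_{e\in\Phi\setminus T}[e].$$

**Lemma 3.** *For a sufficiently large integer constant $c_1$, the form $H=r\lambda+c_1B$ has these properties on every metric.*

*(a) If $\Phi$ is not a transversal, then $H-W_\Phi\ge(\lambda+B)/2$.*

*(b) If $\Phi$ is the transversal $(u_1,\dots,u_{2r})$, then $H-W_\Phi\ge B+\sum_i[u_i\omega_i]$.*

**Proof.** By (4), an edge of $T$ contributes at most $\lambda+B$ to $W_\Phi$, and any other edge contributes at most half as much. Two distinct edges of the same $T_g$ have different ends on at least one side. Routing both through $\alpha$ and using (5) and (6) bounds their total length by $3\lambda/2+O(B)$.

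A fault that is not a transversal has fewer than $r$ edges, or an edge outside $T$, or two edges in one $T_g$. In each case $W_\Phi\le(r-\frac12)\lambda+O(B)$, which proves (a).

For a transversal, routing through $\alpha$ gives $H-W_\Phi\ge\sum_i(\lambda/2-[u_i\alpha])+c_1B$. Part (b) follows from (5). □

### 4.2. Coupling the Faults to the Core

Define the valid form

$$\Theta'=\Theta+\sum_{a\in A\cup\bar U}\ \sum_{i=1}^{2r}\langle a\,\beta\,\omega_i\rangle.$$

For $\sigma:U\to\{0,1\}$ and $C=(a_1,\dots,a_k)\in\mathcal C$, define

$$F_{\sigma,C}=Z_C-\sum_{u\in U}\sigma(u)\sum_{j=1}^k(-1)^j\langle a_j\,u\,\alpha\rangle+2k\sum_{i<i'}\ \sum_{u\in U_i,\,v\in U_{i'}}\sigma(u)\sigma(v)\langle\bar v\,u\,\alpha\rangle.$$

This form does not depend on the fault, and $\|F_{\sigma,C}\|=O(s^2)$. The next lemma shows that on metrics that are nearly tight for a transversal, only the selected values of $\sigma$ matter.

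**Lemma 4.** *Let $\Phi=(u_1,\dots,u_{2r})$ be a transversal. Put $b=\sum_i\sigma(u_i)$ and $\Psi=H-W_\Phi+\Theta'$. On every metric,*

$$F_{\sigma,C}=Z_C-bR_C+kb(b-1)\lambda+O(s^2\Psi).\tag{8}$$

*Moreover, $F_{\sigma,C}+L_0\Psi$ is valid for a positive integer $L_0=O(s^2)$ that does not depend on $\Phi,\sigma,C$.*

**Proof.** By Lemma 3(b), each of $B$, $\Theta'$ and $[u_i\omega_i]$ is at most $\Psi$. Thus (5) gives $[u_i\alpha]=\lambda/2+O(\Psi)$, and (6) gives $[u\alpha]=O(\Psi)$ for every unselected $u$. By (7),

$$2[\bar v\beta]=\lambda\cdot\mathbf 1(v\text{ is selected})+O(\Psi).$$

Let $a\in A\cup\bar U$. If $u$ is unselected, then $0\le\langle a\,u\,\alpha\rangle\le2[u\alpha]$. If $u=u_i$, this detour differs from $\langle a\,\omega_i\,\alpha\rangle$ by at most $2[u_i\omega_i]$, and (3) applies. Hence

$$\langle a\,u\,\alpha\rangle=2[a\beta]\cdot\mathbf 1(u\text{ is selected})+O(\Psi).$$

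Substituting these two estimates into the $O(s^2)$ terms of $F_{\sigma,C}$ proves (8).

If $b=0$, the main term of (8) is $Z_C\ge0$. If $b\ge1$, use (C1) and the bound $R_C\le2k(\lambda+B)$ from (4). The main term is then at least

$$-\Theta-2k(b-1)(\lambda+B)+kb(b-1)\lambda\ \ge\ -\Theta-2k(b-1)B,$$

because $(b-1)(b-2)\ge0$ for integer $b$. The right-hand side is at least $-O(\Psi)$. □

### 4.3. The Network and the Columns

Choose an integer $L=O(s^2(|N|+s))$ such that $L\ge L_0$ and $L\ge L_0\|\Theta'\|+2\|F_{\sigma,C}\|$ for all $\sigma,C$. Put

$$Y_{\sigma,C}=LH+L_0\Theta'+F_{\sigma,C}.$$

We shall realize this form as capacity minus demand, with demands that do not depend on $(\sigma,C)$.

Let $E_0$ be the set of pairs occurring in $H$, in $\Theta'$, or in some $F_{\sigma,C}$. It is disjoint from $T$ and has $O(|N|+m_0+s|A|+s^2)$ members. For $e\in E_0$, set

$$d_e=L\big(1+\max(0,-H_e)\big),\qquad x_e=d_e+(Y_{\sigma,C})_e.$$

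Then $0\le x_e\le L(2+\max(0,H_e))$. For $e\in T$, set $d_e=x_e=L$. All other demands are zero.

By Table 1, the positive coefficients of $H$ are $O(1)$, except on the pairs $u\alpha$ with $u\in U$, where they are $O(s)$. Take a sufficiently large integer constant $\nu\ge r+2$. Represent each pair $u\alpha$ by $\nu s$ parallel edges and every other pair of $E_0$ by $\nu$ parallel edges, dividing $x_e$ equally among them. Each of these edges has capacity at most $L/2$. Represent each pair of $T$ by one edge. Call the resulting multigraph $G_0$ and its capacity vector $x^{\sigma,C}$.

**Lemma 5.** *Every $x^{\sigma,C}$ survives all faults of $G_0$.*

**Proof.** The slack of (1) for a fault $\Phi$ is at least

$$Y_{\sigma,C}-LW_\Phi=L(H-W_\Phi)+L_0\Theta'+F_{\sigma,C},\tag{9}$$

with equality for transversals. If $\Phi$ is not a transversal, Lemma 3(a) and (4) bound (9) below by $(L/2-\|F_{\sigma,C}\|)(\lambda+B)\ge0$. If $\Phi$ is a transversal, (9) is at least $L_0\Psi+F_{\sigma,C}$, which is nonnegative by Lemma 4. □

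To obtain $G^*$, replace $\alpha$ by a clique on $\nu s$ nodes and every other node by a clique on $\nu$ nodes. Attach parallel edges to distinct pairs of clique nodes. Place the demands at one representative of each clique, and give every clique edge a capacity equal to the total demand. The graph $G^*$ is simple and has the size stated in Theorem 3. In a supergraph $G$, give the additional edges capacity zero.

The extended vectors $x^{\sigma,C}$ survive all faults of $G$. Indeed, a fault removes at most $r$ edges of $G_0$, so Lemma 5 supplies a routing along simple paths of $G_0$. Each clique has at least $r+2$ nodes and therefore stays connected. Each path can thus be completed inside the cliques, and no clique edge carries more than the total demand. These vectors are our columns.

### 4.4. The Rows

There is one row for each pair $(t,\varphi)$, where $t=(u_1,\dots,u_{2r})$ is a transversal and $\varphi$ is a labeling. Its fault is $t$, and its metric is built from $\mu_\varphi$ in three steps.

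1. Join each of $\omega_1,\dots,\omega_{2r}$ to both poles by edges of length $\lambda_0/2$, and take shortest paths. Distances in $N$ do not change. For $i\geq 1$, the distance from $\omega_i$ to any other point $w$ is $\lambda_0/2+\min([w\alpha],[w\beta])$.
2. Place each selected $u_i$ at $\omega_i$ and its twin at $\omega_0$. Place all other selectors at $\alpha$ and their twins at $\beta$.
3. Place each clique at the node it replaces, and all additional nodes of $G$ at $\alpha$.

Using (C2), one checks that every detour in Table 1 and every term of $\Theta'$ vanishes. Each failed edge has length $\lambda_0$, so $\Psi=0$. By (8) and (9), the slack matrix is

$$M\big((t,\varphi),(\sigma,C)\big)=Z_C(\mu_\varphi)-bR_C(\mu_\varphi)+kb(b-1)\lambda_0,\qquad b=\sum_i\sigma(u_i).\tag{10}$$

All distances are at most $\lambda_0$, so $M_{\max}=O(1)$. Under the hypothesis of Theorem 3(b), every row is a $(p+2r)$-partition metric inequality.

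The *pattern* of an entry is the vector $(\sigma(u_1),\dots,\sigma(u_{2r}),\varphi(C))$. A pattern is *forbidden* if it is a unit vector on the first $2r$ coordinates and zero on the rest, or if it equals $(0,z)$ with $z\in\mathcal Z$. By (C3) and (10), entries with the all-zero pattern equal 2, and entries with a forbidden pattern equal 0.

### 4.5. Counting Rectangles

**Lemma 6.** *In a rectangle with no forbidden pattern, the entries with the all-zero pattern make up a fraction $O(\pi/s^{2r})$ of all entries of $M$.*

**Proof.** Put $k'=2r+k$ and $\gamma=(\ell+1)^{-k'}$. All probabilities refer to uniform distributions. An *index* is a $k'$-tuple $\iota=(t,C)$. For each index define

$$\mathcal P_\iota=\{\varphi:(t,\varphi)\text{ is a row of the rectangle and }\varphi\text{ vanishes on }C\},$$

$$\mathcal S_\iota=\{\sigma:(\sigma,C)\text{ is a column of the rectangle and }\sigma\text{ vanishes on }t\}.$$

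The fraction to be bounded is the mean of $\rho(\iota)=\Pr(\mathcal P_\iota)\Pr(\mathcal S_\iota)$. For $j\ge1$, let $J_j=\{\iota:\rho(\iota)>e^{-j}\}$.

Call a set $I$ of coordinates *blocking* if it meets the support of every forbidden pattern. The set of all coordinates is blocking. A blocking set contains the first $2r$ coordinates. By (C4), prescribing values on it therefore leaves at most a fraction $\pi/s^{2r}$ of the indices.

*Claim.* Suppose $I$ is not blocking. If $\iota_1,\dots,\iota_q\in J_j$ agree on $I$ and differ pairwise in every coordinate outside $I$, then $q\le2j/\gamma$.

To prove the claim, take a forbidden pattern $z$ that vanishes on $I$, and write $\iota_i=(t_i,C_i)$. Call an ordered pair $(i,i')$ *row-bad* if no $\varphi\in\mathcal P_{\iota_i}$ takes the values prescribed by $z$ on the entries of $C_{i'}$ outside $I$. For different $i'$, these prescriptions concern disjoint sets of readers. They are thus independent events, each of probability at least $\gamma$. If a fixed $i$ is row-bad with $q'$ values of $i'$, then

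$$e^{-j}<\Pr(\mathcal P_{\iota_i})\le(1-\gamma)^{q'},$$

so $q'\le j/\gamma$.

Similarly, call $(i,i')$ *column-bad* if no $\sigma\in\mathcal S_{\iota_{i'}}$ takes the values prescribed by $z$ on the entries of $t_i$ outside $I$. Each $i'$ is column-bad with at most $j/\gamma$ values of $i$.

If $q>2j/\gamma$, one of the $q^2$ pairs is bad in neither sense. It provides a row $(t_i,\varphi)$ and a column $(\sigma,C_{i'})$ of the rectangle whose pattern agrees with $z$ outside $I$. On $I$ the pattern is zero, because the two indices agree there, $\varphi$ vanishes on $C_i$, and $\sigma$ vanishes on $t_{i'}$. The pattern is therefore $z$. This contradiction proves the claim.

We now cover $J_j$ by branching, starting with no prescribed coordinate. Suppose values are prescribed on a nonblocking set $I$. Among the members of $J_j$ with those values, choose a maximal family as in the claim. Every such member agrees with some member of the family in a coordinate outside $I$. Branch on this coordinate and its value, which gives at most $2jk'/\gamma$ choices. Every branch reaches a blocking set within $k'$ steps. Hence $\Pr(J_j)\le(2jk'/\gamma)^{k'}\pi/s^{2r}$, and

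$$\mathbb E\rho\le\sum_{j\ge1}e^{1-j}\Pr(J_j)=O(\pi/s^{2r}).\qquad\square$$

**Proof of Theorem 3.** At least a fraction $\gamma$ of the entries have the all-zero pattern. By Lemma 6, covering them by rectangles with no zero entry takes at least $\tau_0=cs^{2r}/\pi$ rectangles, for a constant $c>0$.

Put $\eta=\max(1,\lambda_0|E(G)|)$. Let $\Lambda$ be the least multiple of $\nu s$ that exceeds $\eta(\tau_0+1)^2(M_{\max}+1)$, and multiply all demands and columns by $\Lambda$. The demands are polynomially bounded integers, and the columns are feasible integer vectors.

A formulation satisfies the rows up to the error $\eta$ by Lemma 1. A system as in part (b) satisfies them exactly. If either has size $\tau\le\tau_0$, Lemma 2 gives $\tau+1\ge\tau_0$. □

## 5. Five-Partition Inequalities

On complete graphs, a core can be made from single triangle inequalities. Take $k=3$, $\ell=1$, $\lambda_0=2$ and $\Theta=0$. Let $A_1,A_2,A_3$ have $s$ nodes each, and let $N=A\cup\{\alpha,\beta,\omega_0\}$. Put $\mathcal C=A_1\times A_2\times A_3$ and $Z_C=\langle a_1\,a_2\,a_3\rangle$.

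The metric $\mu_\varphi$ is that of the path $\alpha,\omega_0,\beta$ with unit lengths, with the readers placed as in Table 2.

**Table 2.** Positions of the readers.

| Reader | Label 0 | Label 1 |
|---|---|---|
| in $A_1$ or $A_3$ | $\beta$ | $\omega_0$ |
| in $A_2$ | $\omega_0$ | $\beta$ |

**Proof of Theorem 2.** Adding the triangle inequalities

$$[a_1a_2]\ge[a_2\beta]-[a_1\beta],\qquad[a_2a_3]\ge[a_2\beta]-[a_3\beta],\qquad-[a_1a_3]\ge-[a_1\beta]-[a_3\beta]$$

gives (C1), and (C2) is immediate. From the table, $Z_C=R_C=2$ when $\varphi(C)=0$, and $Z_C=0$ when $\varphi(C)$ is a unit vector. Let $\mathcal Z$ consist of the three unit vectors. Then (C3) holds, and (C4) holds with $\pi=s^{-3}$.

The graph $G^*$ has $O(s)$ nodes, so it is a subgraph of $K_n$ for some $s=\Omega(n)$. Theorem 3(b) with $p=3$ gives the bound $\Omega(s^{2r+3})$. □

For $r=1$, every inequality used here comes from the path metric of $K_{2,3}$. Its coefficients are 0, 1 and 2, and its right-hand side involves no rounding.

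## 6. Sparser Graphs

The preceding core uses $\Theta(|N|^2)$ node pairs. To use fewer, we replace triangles by longer cycles.

### 6.1. The Layered Core

Fix $\ell\ge1$, and put $K=2\ell+1$ and $k=2K+1$. Let $h=q^2$, and let $D$ be an integer with $2\le D\le h\le D^\ell$. We use the generalized de Bruijn digraph on $\mathbb Z_h$ (Imase and Itoh 1981), whose arcs are $v\to Dv+i$ for $0\le i<D$.

Create *layer nodes* $(j,v)$ for $1\le j\le k$ and $v\in\mathbb Z_h$. For $p=1,\dots,K$, the following pairs are called *links*:

- $(2p-1,v)$ and $(2p,v)$, for each $v$;
- $(2p,v)$ and $(2p+1,v')$, for each arc $v\to v'$.

Each layer node $w$ is assigned a reader $a(w)$. For $j<k$, the set $A_j$ is a copy of $\{0,\dots,q-1\}$. The reader of $(2p-1,v)$ is the first base-$q$ digit of $v$, taken in $A_{2p-1}$. The reader of $(2p,v)$ is the second digit, taken in $A_{2p}$. All nodes of layer $k$ share the single member of $A_k$. The set $N$ consists of the layer nodes, the readers, and $\alpha,\beta,\omega_0$.

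A closed walk $v_1\to\dots\to v_K\to v_1$ defines a path of links $w_1,\dots,w_k$ from $(1,v_1)$ to $(k,v_1)$. The tuple $C=(a(w_1),\dots,a(w_k))$ determines the walk. Let $\mathcal C$ be the set of these tuples, and put

$$Z_C=\sum_{j=1}^{k-1}[w_jw_{j+1}]-[w_1w_k].$$

Let $\Theta$ be the sum, over all layer nodes $w$, of

$$\langle w\,\alpha\,a(w)\rangle+\langle w\,\beta\,a(w)\rangle+\langle\alpha\,w\,\beta\rangle+\langle\alpha\,a(w)\,\beta\rangle.$$

These forms are valid and meet the required norm bounds. We have $|N|=O(h)$, $|A|=O(q)$ and $m_0=O(hD)$.

Bound each link of the path below by the distance from $\alpha$ to its even end minus the distance from $\alpha$ to its odd end. Together with $[w_1w_k]\le[w_1\alpha]+[w_k\alpha]$, this gives

$$Z_C\ge2\sum_j(-1)^j[w_j\alpha].$$

By (2), the right-hand side is at least $R_C-\Theta$. This proves (C1).

### 6.2. The Metrics

Put $\Delta=2K+2$ and $\lambda_0=2(K+1)\Delta$, and fix a labeling $\varphi$. For a node $w$ in a layer $j<k$, let $\chi(w)=1$ if its reader has a nonzero label, and $\chi(w)=0$ otherwise. Define *heights* by

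$$\theta(w)=\begin{cases}K\Delta+\chi(w)&\text{in odd layers }j<k,\\(K+1)\Delta-\chi(w)&\text{in even layers},\\K\Delta-1&\text{in layer }k.\end{cases}$$

Layer nodes with the same reader have the same height, so we may set $\theta(a(w))=\lambda_0-\theta(w)$. Give $\alpha,\omega_0,\beta$ the heights $0,\lambda_0/2,\lambda_0$.

The *state* $\psi_p(v)$ is the larger of the labels of the readers of $(2p-1,v)$ and $(2p,v)$. We put $\psi_{K+1}=\psi_1$. An ordered pair of states is *legal* if it is one of

$$(0,0),\ (0,1),\ (1,2),\ \dots,\ (\ell-1,\ell),\ (\ell,0).$$

Join each node $w$ other than the poles to $\alpha$ by an edge of length $\theta(w)$, and to $\beta$ by an edge of length $\lambda_0-\theta(w)$. Give each link a length equal to the absolute height difference of its ends plus $2g$. Here $g=0$ on links of the first kind, while on the link from $(2p,v)$ to $(2p+1,v')$,

$$g=\chi(2p-1,v)+\chi(2p,v)-\mathbf 1\big(\psi_p(v)=1\big)+K\cdot\mathbf 1\big((\psi_p(v),\psi_{p+1}(v'))\text{ is not legal}\big).$$

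Note that $g\ge0$. Let $\mu_\varphi$ be the shortest-path metric of this weighted graph.

Let $\mathcal Z$ consist of the vectors $z$ with $z_k=0$ for which $(\max(z_{2p-1},z_{2p}))_{p=1}^K$ is a cyclic shift of $(1,2,\dots,\ell,0,\dots,0)$.

**Lemma 7.** *Conditions (C2) and (C3) hold.*

**Proof.** No edge is shorter than the height difference of its ends. Hence $[w\alpha]=\theta(w)$ and $[w\beta]=\lambda_0-\theta(w)$ for all $w$. A reader is adjacent only to the poles, and the routes from $w$ to $a(w)$ through either pole have length $\lambda_0$. Thus $\Theta=0$. Layer nodes have height at most $\lambda_0/2$, so $[a\beta]\le\lambda_0/2$ for every reader. This proves (C2).

Consider the path of a tuple $C$. The heights satisfy

$$\sum_{j=1}^k(-1)^j\theta(w_j)=1-\sum_{j<k}\chi(w_j).\tag{11}$$

Adding the link lengths, we find that the path has length $\theta(w_1)+\theta(w_k)+2\xi$, where

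$$\xi=1-\#\{p\le K:\psi_p(v_p)=1\}+K\cdot\#\{\text{illegal consecutive pairs around the walk}\}.$$

We claim that $\xi\ge0$. This is clear if some pair is illegal. Otherwise, each state 1 starts a block $1,2,\dots,\ell,0$ of $\ell+1$ cyclically consecutive positions. Such blocks are disjoint and $K<2(\ell+1)$, so there is at most one.

Next we show that $[w_1w_k]=\theta(w_1)+\theta(w_k)$. The route through $\alpha$ has this length, and no path through a pole is shorter. A path avoiding the poles consists of links. If it has $2K$ links, it comes from a closed walk, and $\xi\ge0$ applies to it. Otherwise it has at least $2K+2$ links, each of length at least $\Delta-2=2K$. Its length is then at least $2K\Delta\ge\theta(w_1)+\theta(w_k)$.

It follows that $0\le Z_C(\mu_\varphi)\le2\xi$. If $\varphi(C)\in\mathcal Z$, then $\xi=0$, so $Z_C(\mu_\varphi)=0$. If $\varphi(C)=0$, then $\xi=1$ and, by (11), $R_C(\mu_\varphi)=2$. Condition (C1) then forces $Z_C(\mu_\varphi)=2$. □

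### 6.3. Counting Closed Walks

**Lemma 8.** *Condition (C4) holds with $\pi=\min\{1,\,2^{K+1}/(h^2D)\}$.*

**Proof.** Walks of length $g$ from $v$ to $v'$ correspond to integers $i\in[0,D^g)$ with $D^gv+i\equiv v'\pmod h$. Their number lies between $\lfloor D^g/h\rfloor$ and $\lceil D^g/h\rceil$. In particular, it is at most $2D^g/\min(h,D^g)$, and

$$|\mathcal C|\ge h\lfloor D^K/h\rfloor\ge D^K/2.$$

Suppose $I$ meets the support of every vector in $\mathcal Z$. Call a position $p\le K$ *fixed* if both $2p-1$ and $2p$ belong to $I$. Any $\ell$ cyclically consecutive positions include a fixed one. Otherwise, we could write $1,\dots,\ell$ in coordinates outside $I$ at those positions and obtain a vector of $\mathcal Z$ that vanishes on $I$.

The cyclic gaps $g_1,g_2,\dots$ between fixed positions are thus at most $\ell$ and sum to $2\ell+1$, so there are at least three of them. Prescribing the readers on $I$ determines $v_p$ at each fixed position. The fraction of tuples that comply is therefore at most

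$$\frac{2^{K+1}}{\prod_i\min(h,D^{g_i})}.$$

It remains to show that the product is at least $h^2D$. If two factors equal $h$, a third is at least $D$. If exactly one equals $h$, the other gaps sum to at least $\ell+1$, and their factors multiply to at least $D^{\ell+1}\ge hD$. If none equals $h$, the product is $D^{2\ell+1}\ge h^2D$. □

### 6.4. The Lower Bound

**Proof of Theorem 1.** Put $\ell=\lceil1/\varepsilon\rceil$. For a small constant $\delta>0$, choose

$$q=\lfloor\delta\sqrt n\rfloor,\qquad h=q^2,\qquad D=\min(h,\lceil m/n\rceil),\qquad s=\lfloor\sqrt{hD}\rfloor.$$

Because $m/n\ge n^\varepsilon$, we have $2\le D\le h\le D^\ell$ for large $n$. Also $h=\Theta(n)$, $hD=\Theta(m)$, and $q\le s\le h$.

Apply Theorem 3 to the layered core. The graph $G^*$ has $O(h)$ nodes and $O(hD)$ edges, with constants independent of $\delta$. Since $h\le\delta^2n$ and $hD\le2\delta^2m$, a small enough $\delta$ lets us extend $G^*$ to a simple graph with exactly $n$ nodes and $m$ edges. By Theorem 3(a) and Lemma 8, every formulation has size

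$$\Omega(s^{2r}h^2D)=\Omega(m^r\cdot nm).\qquad\square$$

For the sparsest graphs, the exponent is still the right one.

**Corollary 1.** *Fix $r\ge1$ and $\varepsilon>0$. For all sufficiently large $n$ and $n\le m\le\binom n2$, some instance with $n$ nodes and $m$ edges requires formulations of size $\Omega(n^{1-\varepsilon}m^{r+1})$.*

**Proof.** We may assume that $\varepsilon\le1/3$ and, by Theorem 1, that $m<n^{1+\varepsilon}$. Put $n'=\lfloor n^{1/(1+\varepsilon)}\rfloor$. For large $n$ we have $n'\ge n^{1-\varepsilon}$ and $(n')^{1+\varepsilon}\le m\le\binom{n'}2$. Apply Theorem 1 with $n'$ nodes and add isolated nodes. □

## 7. Conclusion

The size of the flow formulation is the product of the numbers of faults, commodities and edges. We have shown that this whole product is necessary in the worst case, up to a constant factor, for a fixed number of simultaneous failures and $m\ge n^{1+\varepsilon}$. No choice of continuous auxiliary variables avoids it. This gives a structural reason to generate constraints as they are needed, as Agarwal (2013) does.

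The results concern exact, cost-independent formulations and specially constructed demands. They do not cover additional integer variables or approximate models, and they are not running-time bounds. It remains open whether single-edge faults force size $\Omega(n^3)$ when $m=O(n)$. It is also open whether the $\Omega(n^5)$ bound of Theorem 2 holds with uniform demands, or with four-partitions in place of five-partitions.
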